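# How Many Levels of Exceptions Are Needed to Classify Incomplete Examples?

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier for incomplete examples may have to reverse its answer as attribute values are filled in. The largest number of such reversals equals the number of levels of exceptions needed to write the classifier as prioritized default rules. This paper determines how many levels near-optimal classification requires, in the worst case over domains with $n$ boolean attributes that are hidden independently.

For fixed accuracy and confidence parameters with $\epsilon+\delta<1/2$, and no limit on sample size, a learner trained on *incomplete* examples needs $\Theta(\sqrt n)$ levels. A learner trained on *complete* examples, which do not reveal the blocking rates, needs $\Theta(n)$. Both lower bounds hold on one domain, built from a random tree code. For a known common blocking rate we also obtain the tight dependence on $\epsilon$ and, in the limit of small rates, the exact asymptotic tradeoff between levels and error.

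## 1 Introduction

Knowledge for acting on partial information is often organized as defaults with exceptions. A physician treats a fever as harmless, unless there is a rash, unless the rash has a known cause. Each level overrides those below it, and makes the rule base harder to inspect. One would like to know that a few levels are always nearly as good as many.

Schuurmans and Greiner (1997) showed that classifying incomplete examples calls for such nonmonotonic behavior, and illustrated it with a classifier that reverses itself twice. They also found that, when attributes are hidden independently, complete training examples are at least as useful as incomplete ones. They did not ask *how much* nonmonotonicity is necessary, or whether the amount depends on the training examples.

There is reason to expect the amount to be small. An independent blocker cannot signal the class, and the probability of a class evolves as a martingale while attributes are revealed. By Doob's upcrossing inequality, its expected number of large swings is bounded independently of $n$.

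We show that the amount can nevertheless be linear in $n$. Suppose, for instance, that every attribute is hidden with the same probability, known only to lie between 10% and 11%. We construct a domain where one classifier is 99% accurate throughout this range, yet every classifier with $o(n)$ levels is at most 51% accurate at some rate in it. If the rate is known exactly, $\Theta(\sqrt n)$ levels are necessary and sufficient to come within a fixed small distance of the optimum. Incomplete training examples reveal the rate and complete ones do not. Completing the examples therefore squares the worst-case depth of the rule base that must be learned.

**Overview:** Section 2 defines reversals and the blocking model. Section 3 treats known blockers. Section 4 gives the main construction. Section 5 derives its consequences for learning and shows that it is tight in several respects. Section 6 concludes.

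**Related Work:** The model is that of Schuurmans and Greiner (1994; 1997). Later work on missing attributes includes risk and sample size bounds (Ayme et al., 2022; Sell, Berrett and Cannings, 2023; Kou, Wang and Meka, 2027). Our lower bounds hold with unlimited data. Nested exceptions have been studied for complete data (Helmbold, Sloan and Warmuth, 1990; Kivinen, Mannila and Ukkonen, 1992).

Counting alternations along chains goes back to Markov (1958). The closest quantitative result is that of Blais et al. (2015). They show that every boolean function is $\epsilon$-close, under the uniform distribution, to one with $O(\sqrt{n\log(1/\epsilon)})$ alternations, and that random functions need $\Omega(\sqrt n)$. Our Lemma 1 is their upper bound argument, and Lemma 2 adapts their level decomposition. Their lower bound does not transfer, since the function to be approximated here must be the optimal classifier of a blocked domain. A random concept on the uniform cube, for example, becomes unpredictable under blocking. We know of no earlier growing lower bound on the reversals forced by independent blocking.

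Leike and Hutter (2014) give tight bounds on changes of belief along a random stream of evidence. A default classifier has no memory of its earlier answers and must serve all orders of observation at once, so those bounds do not constrain it.

The construction uses three standard tools: random tree codes (Wozencraft and Reiffen, 1961), Gallager's (1965) refinement of the union bound, and soft covering (Wyner, 1975). The covering calculation resembles the proof that a path planted in a tree can be undetectable (Arias-Castro et al., 2008).

## 2 Reversals of missing-data classifiers

An object is a vector in $\{0,1\}^n$ and has a class in $\{0,1\}$. A *description* is a vector $\rho\in\{0,1,*\}^n$, and $|\rho|$ is its number of visible attributes. Write $\rho\preceq\rho'$ if $\rho'$ results from filling in some stars of $\rho$. A *missing-data classifier* (MDC) is a map $d$ from descriptions to classes.

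**Definition 1 (Reversals)** *$\mathrm{rev}(d)$ is the largest number of times $d$ changes value along a chain $\rho_1\preceq\rho_2\preceq\cdots$.*

**Structure and representation:** Always $\mathrm{rev}(d)\le n$. Consider a root default with $k$ levels of rules of the form "if these values are seen, conclude $c$". Rules in one level share a conclusion, and the highest applicable level decides. That level can only rise along a chain, so $\mathrm{rev}(d)\le k$.

Conversely, let $h(\rho)$ be the most changes of $d$ on a chain from the all-star description to $\rho$. Then $h$ is monotone and its parity determines $d$. Placing the rule $\rho\to d(\rho)$ in level $h(\rho)$ represents $d$ with $\mathrm{rev}(d)$ levels.

**Blocking processes:** Labeled objects are drawn from a *domain distribution*. Under *independent blocking* ($\beta_I$), attribute $i$ is hidden with probability $p_i$, independently of everything else. Under *arbitrary blocking* ($\beta_A$), the hidden set may have any distribution given the labeled object. "Rate $p$" means independent blocking with every $p_i=p$, and $\mathrm{err}_p(d)$ is the error at that rate.

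The *excess error* of $d$ is its error minus the least error of any MDC. Let $d^\star$ return the most likely class given the visible values. It is optimal for each fixed visible set, and hence for every independent blocker.

**Lemma 1** *Fix a domain distribution, an independent blocker, and a set $J$ of $k-1$ consecutive integers. Some MDC with at most $k$ reversals has excess error at most $\frac12\Pr[|\rho|\notin J]$.*

*Proof.* Use $d^\star$ when $|\rho|\in J$, and the better constant answer elsewhere. A chain contains at most $k-1$ distinct descriptions with $|\rho|\in J$. ∎

**Lemma 2** *Let $f$ be a classifier defined on a set $Y$ of descriptions, changing value at most $k$ times on every chain in $Y$. Then $f$ extends to an MDC with at most $k+1$ reversals.*

*Proof.* Let $h(\rho)$ be the largest $j\ge0$ for which $Y$ contains a chain $\rho_1\prec\dots\prec\rho_j\preceq\rho$ with values $1,0,1,\dots$. Then $h$ is monotone and at most $k+1$. For $\rho\in Y$ we have $h(\rho)\equiv f(\rho)\pmod 2$, since otherwise $\rho$ could be appended to the chain. Take $d=h\bmod 2$. ∎

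## 3 Known blockers

For a known independent blocker, the answer is the standard deviation of the number of visible attributes.

**Proposition 1** *Fix an independent blocker and put $\sigma^2=\sum_i p_i(1-p_i)$. Let $k$ be least such that every domain distribution has an MDC with at most $k$ reversals and excess error at most $1/4$. Then $k+1=\Theta(1+\sigma)$, with absolute constants.*

*Proof.* Lemma 1 and Chebyshev's inequality give $k\le4\sigma+2$.

For the lower bound we may assume $\sigma\ge100$. Put $T=\lfloor\sigma/100\rfloor$ and $\mu=6T/\sigma^2$. Greedily form $T$ disjoint groups of attributes, each with $\sum p_i(1-p_i)$ between $\sigma^2/(2T)$ and $\sigma^2/T$.

To draw an object, pick $t$ uniformly from $\{1,\dots,T\}$. Set each attribute $i$ of the first $t$ groups to 1 independently with probability $\mu p_i$, and set everything else to 0. The class is $t\bmod2$. The last group with a visible 1 is group $t$ except with probability at most $e^{-3}<0.05$, so the optimal error is below $0.05$.

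Now draw a description $\rho_T$ from stage $T$. Obtain $\rho_t$ by replacing its 1s in groups after $t$ by stars. These descriptions form a chain. The law of $\rho_t$ and the true law at stage $t$ are product distributions. They differ only in that an attribute of a later group shows 0 with probability $(1-p_i)(1-\mu p_i)$ instead of $1-p_i$. The $\chi^2$ divergence of such a coordinate is $\mu^2p_i(1-p_i)$. Hence the total relative entropy is at most $\mu^2\sigma^2$, and by Pinsker's inequality the total variation distance is below $0.05$.

An MDC with $k$ reversals is constant on at most $k+1$ intervals of the chain, while the class alternates. Its true error is therefore at least $0.45-(k+1)/(2T)$. Excess error $1/4$ requires $k+1\ge0.3T$. ∎

This chain works by keeping an attribute hidden until it is due to appear as a 1. Doing so leaves a surplus of stars in the later groups, which becomes detectable beyond about $\sqrt n$ stages. To go further, the locations of the future 1s must be unpredictable.

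## 4 A domain with many exceptions

**Proposition 2** *Fix $0<a\le b<1$. There are constants $c_0,K>0$ such that, whenever $e^{-c_0n}\le\eta\le1/4$, some domain distribution on $n$ attributes, whose class is a function of the object, has the following properties.*

*(i) One MDC has $\mathrm{err}_p\le\eta$ for every $p\le b$.*

*(ii) For every MDC $d$ and every interval $I\subseteq[a,b]$ of length $w\ge0$, with $p$ uniform on $I$,*
$$
\mathbb E_p\,\mathrm{err}_p(d)\ \ge\ \frac12-\eta-K\,\frac{(\mathrm{rev}(d)+1)\ln(1/\eta)}{\sqrt n+wn}.
$$

The rest of this section proves the proposition.

### 4.1 Construction

Take an integer $B\ge16/a$ and a number $\theta\in(b,1)$. Choose $\lambda\in(0,1]$ with $B^\lambda b<\theta$. Then take any $\alpha\in(0,a/4]$ small enough that
$$
B^\lambda(b+\alpha^\lambda)\le\theta. \tag{1}
$$
For an integer $1\le r\le\alpha n$, put
$$
D=B^r,\qquad T=\lfloor\alpha n/r\rfloor,\qquad F=(aB/4)^r,\qquad z_0=\lfloor(1-a/2)n\rfloor.
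$$
Note that $T\ge\alpha n/(2r)$, $F\ge4^r$, and $n-rT-z_0\ge an/4$.

Give each vertex $v$ of the complete $D$-ary tree of depth $T$ a set $A_v$ of attributes. The root gets the empty set. Each child independently adds to its parent's set $r$ uniformly chosen attributes outside that set.

To draw an object, choose $t$ uniformly from $\{1,\dots,T\}$ and a uniform vertex $v$ of depth $t$. The object is the indicator vector of $A_v$, and its class is $t\bmod2$. Since $|A_v|=rt$, the object determines the class.

The tree must be sparse enough for the visible 1s to identify $t$, yet branch enough to conceal its future. We verify these properties in turn.

### 4.2 Recovering the depth

Given the set $O$ of visible 1s, let $\hat t$ be the least depth of a vertex $u$ with $O\subseteq A_u$, or $T+1$ if there is none. Let $d_0$ answer $\hat t\bmod2$. For a fixed tree, let $E$ be the probability at rate $b$ that $\hat t\ne t$. Always $\hat t\le t$, and revealing attributes cannot decrease $\hat t$. So $\mathrm{err}_p(d_0)\le E$ for all $p\le b$.

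**Lemma 3** *Over the random tree, $\mathbb E E\le\theta^r/(1-\theta^r)$.*

*Proof.* Fix $v$ of depth $t$. Condition on the hidden set and on the sets along the path to $v$. If $\hat t<t$, some vertex $u$ of depth exactly $t-1$ has $O\subseteq A_u$.

For $1\le m\le t$, let $y$ be the ancestor of $v$ at depth $t-m$, and put $J_m=|O\setminus A_y|$. At most $D^m$ vertices $u$ of depth $t-1$ have $y$ as their last common ancestor with $v$. For each of them, $A_u\setminus A_y$ is conditionally a uniform $r(m-1)$-subset of the complement of $A_y$. It contains $O\setminus A_y$ with probability at most
$$
\left(\frac{r(m-1)}{n-r(t-m)}\right)^{J_m}\le\alpha^{J_m}.
$$
The conditional probability that one of these vertices works is thus at most
$$
\min(1,D^m\alpha^{J_m})\le D^{\lambda m}\alpha^{\lambda J_m}.
$$
Since $J_m\sim\mathrm{Bin}(rm,1-b)$, the right side has expectation at most $\theta^{rm}$ by (1). Sum over $m$. ∎

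### 4.3 Concealing the future

For $z\le z_0$, consider two distributions on pairs $(v,Z)$.

- The *true* distribution $\nu_{t,z}$ picks a uniform vertex $v$ of depth $t$ and a uniform $z$-set $Z$ disjoint from $A_v$.
- The *look-ahead* distribution $\tilde\nu_{t,z}$ picks a uniform leaf $\ell$ and a uniform $z$-set $Z$ disjoint from $A_\ell$, and lets $v$ be the ancestor of $\ell$ at depth $t$.

Let $\Delta_t$ be their total variation distance at $z=z_0$. Passing to a random $z$-subset of $Z$ shows that the distance is at most $\Delta_t$ for every $z\le z_0$. Put $\Delta=\frac1T\sum_t\Delta_t$.

**Lemma 4** *Over the random tree, $\mathbb E\Delta\le\frac12(F-1)^{-1/2}$.*

*Proof.* Fix $v$ of depth $t$, condition on $A_v$, and fix a $z_0$-set $Z$ disjoint from $A_v$. Call a descendant of $v$ *alive* if its set avoids $Z$. Let $N_j$ count the alive vertices $j$ levels below $v$.

Children of alive vertices are alive independently, with a probability that depends only on the level. This probability is at least $(a/4)^r$, because each of the $r$ draws has at least $n-rT-z_0\ge an/4$ choices outside $Z$. Hence $\mathbb EN_j\ge F^j$.

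The sequence $W_j=N_j/\mathbb EN_j$ is a martingale with $W_0=1$. Since $N_j$ is conditionally binomial, $\mathbb E(W_j-W_{j-1})^2\le1/\mathbb EN_j$. Therefore
$$
\mathbb E(W_{T-t}-1)^2\le\sum_{j\ge1}F^{-j}=\frac1{F-1}.
$$
A given leaf below $v$ is alive with probability $\binom{n-rT}{z_0}/\binom{n-rt}{z_0}$, so
$$
\frac{\tilde\nu_{t,z_0}(v,Z)}{\nu_{t,z_0}(v,Z)}
=\frac{D^{-T}N_{T-t}\big/\binom{n-rT}{z_0}}{D^{-t}\big/\binom{n-rt}{z_0}}=W_{T-t}.
$$
Thus $\Delta_t$ is the average of $\frac12|W_{T-t}-1|$ under $\nu_{t,z_0}$. Apply the Cauchy–Schwarz inequality. ∎

By Markov's inequality we can fix a tree satisfying both
$$
E\le\frac{3\theta^r}{1-\theta^r}\qquad\text{and}\qquad\Delta\le2F^{-1/2}. \tag{2}
$$

### 4.4 Building chains

Draw the rate $p$ from any distribution $\Lambda$ on $[a,b]$, independently of the object. The probability of depth $t$ together with exactly $z$ visible 0s is
$$
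\pi(t,z)=\frac1T\int\binom{n-rt}{z}(1-p)^zp^{\,n-rt-z}\,d\Lambda(p).
$$
Let $S_k(z)$ be the maximum of $\left|\sum_{t=1}^T(-1)^te_t\,\pi(t,z)\right|$ over sequences $e\in\{\pm1\}^T$ with at most $k$ sign changes.

**Lemma 5** *If $\mathrm{rev}(d)\le k$, then*
$$
1-2\,\mathbb E_{p\sim\Lambda}\,\mathrm{err}_p(d)\ \le\ \sum_{z\le z_0}S_k(z)+4F^{-1/2}+e^{-a^2n/2}.
$$

*Proof.* The left side equals $\mathbb E(-1)^{t+d(\rho)}$. By Hoeffding's inequality, more than $z_0$ attributes are visible with probability at most $e^{-a^2n/2}$.

Fix $z\le z_0$. Given $(t,z)$, the vertex and the set of visible 0s have law $\nu_{t,z}$. Independently of them, the rate has law
$$
d\Lambda_t(p)\ \propto\ (1-p)^zp^{\,n-rt-z}\,d\Lambda(p).
$$
Given all of these, each member of $A_v$ is visible independently with probability $1-p$.

The ratio $d\Lambda_{t+1}/d\Lambda_t$ is proportional to the decreasing function $p^{-r}$, so $\Lambda_{t+1}$ is stochastically smaller than $\Lambda_t$. Using a common quantile, draw $p^{(t)}\sim\Lambda_t$ with $p^{(1)}\ge\dots\ge p^{(T)}$. Independently of these, draw a uniform leaf $\ell$ with path $v_1,\dots,v_T=\ell$, a uniform $z$-set $Z$ disjoint from $A_\ell$, and independent uniform variables $U_1,\dots,U_n\in[0,1]$.

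Let $\rho_t$ have 0s on $Z$, 1s on $\{i\in A_{v_t}:U_i>p^{(t)}\}$, and stars elsewhere. The 0s stay fixed and the 1s accumulate, so $\rho_1\preceq\dots\preceq\rho_T$. Hence, for every outcome,
$$
\sum_t\pi(t,z)(-1)^{t+d(\rho_t)}\le S_k(z).
$$
The pair $(v_t,Z)$ has law $\tilde\nu_{t,z}$. So the law of $\rho_t$ is within total variation distance $\Delta_t$ of the true conditional law given $(t,z)$. Replacing it by the true law changes the expectation of a sign by at most $2\Delta_t$. Since $\sum_z\pi(t,z)=1/T$, these changes total at most $2\Delta\le4F^{-1/2}$. ∎

*Proof of Proposition 2.* We use two facts about sums over an interval of integers. For a nonnegative unimodal $f$, and for nonnegative monotone $g$ and $h$,
$$
\Big|\sum(-1)^tf(t)\Big|\le\max f,\qquad
\Big|\sum(-1)^tg(t)h(t)\Big|\le\max g\cdot\max h,
$$
with maxima taken over that interval. To see this, write each function as an integral of the indicators of its superlevel sets. Those sets and their intersections are intervals, on which $(-1)^t$ sums to $0$ or $\pm1$.

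First let $\Lambda$ be concentrated at one rate $p$. As a function of $M\ge z$, the sequence $\binom Mz p^M$ has successive ratios $p(M+1)/(M+1-z)$, which are nonincreasing. So $\pi(\cdot,z)$ is unimodal. Splitting $e$ into its constant runs gives
$$
S_k(z)\le\text{the sum of the $k+1$ largest values of }\pi(\cdot,z). \tag{3}
$$
Each value is $O(1/(T\sqrt n))$, because $n-rt\ge3n/4$ and $p\in[a,b]$. There are at most $n$ values of $z$, so
$$
\sum_{z\le z_0}S_k(z)=O\big((k+1)r/\sqrt n\big). \tag{4}
$$

Next let $\Lambda$ be uniform on $I=[a',b']$, with $w=b'-a'>0$. Put $g_p(t)=\Pr[\mathrm{Bin}(n-rt+1,1-p)>z]$. Its derivative in $p$ is $-(n-rt+1)$ times the integrand defining $\pi$, so
$$
\pi(t,z)=\frac1{Tw}\cdot\frac{g_{a'}(t)-g_{b'}(t)}{n-rt+1}.
$$
Each $g_p$ is monotone in $t$ and at most 1. The factor $1/(n-rt+1)$ is monotone and at most $2/n$. Each constant run of $e$ therefore contributes at most $4/(Twn)$, and
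$$
\sum_{z\le z_0}S_k(z)\le\frac{4(k+1)}{Tw}=O\big((k+1)r/(wn)\big). \tag{5}
$$

Finally take $B=\lceil16/a\rceil$ and $\theta=(1+b)/2$. Let $r$ be the least positive integer with $3\theta^r/(1-\theta^r)\le\eta$ and $4\cdot2^{-r}\le\eta$. Then $r=O(\ln(1/\eta))$. For small enough $c_0$, the assumption $\eta\ge e^{-c_0n}$ ensures $r\le\alpha n$ and $e^{-a^2n/2}\le\eta$.

Part (i) follows from (2). For part (ii), use Lemma 5 with (5) if $w\ge1/\sqrt n$. Otherwise use it with (4) at each $p\in I$ and average. ∎

**Remarks:** The accurate classifier $d_0$ depends only on the visible 1s. It can be implemented by imputing 0 and applying a complete-data classifier, so it belongs to the weakest representation considered by Schuurmans and Greiner. Also, each chain in Lemma 5 consists of partial descriptions of one object of positive probability. The lower bound does not rely on impossible descriptions.

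## 5 Learning with few reversals

A *learning context* pairs a type of blocking with a type of training example, complete ($\chi_C$) or incomplete ($\chi_I$). Test examples are always blocked.

**Definition 2 (Reversal complexity)** *The reversal complexity of a context is the least $k$ for which some learner, with some finite sample size, always outputs an MDC with at most $k$ reversals and achieves excess error at most $\epsilon$ with probability at least $1-\delta$, for every domain distribution and every permitted blocker.*

**Proposition 3** *For fixed $\epsilon,\delta>0$ with $\epsilon+\delta<1/2$, the reversal complexities are those in Figure 1.*

| | $\chi_C$ | $\chi_I$ |
|---|---|---|
| $\beta_I$ | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| $\beta_A$ | no such learner | $\Theta(n)$ |

Figure 1: Levels of exceptions needed for near-optimal learning

*Proof.* In $(\beta_I,\chi_I)$, Lemma 1 shows that the MDCs with $O(\sqrt n)$ reversals include one of excess error at most $\epsilon/2$. Minimize empirical error over this finite class. In $(\beta_A,\chi_I)$, minimize it over all MDCs. In $(\beta_I,\chi_C)$, estimate the domain distribution to total variation $\epsilon/2$ and output the $d^\star$ of the estimate.

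For the lower bounds, use Proposition 2 with any fixed $a<b$ and with $\epsilon+\delta+2\eta<1/2$. At each rate in $[a,b]$, a successful learner has expected error at most $\eta+\epsilon+\delta$.

- In $(\beta_I,\chi_I)$, take $w=0$ to get $k=\Omega(\sqrt n)$.
- In $(\beta_I,\chi_C)$, the distribution of the learner's output does not depend on $p$. Average over $I=[a,b]$ to get $k=\Omega(n)$.
- In $(\beta_A,\chi_I)$, let the blocker draw a fresh uniform $p\in[a,b]$ for each example. The optimal error is still at most $\eta$, so again $k=\Omega(n)$.

The impossibility in $(\beta_A,\chi_C)$ is due to Schuurmans and Greiner. For instance, let the class be a fair coin independent of the object. Let one blocker hide attribute 1 exactly on class 0, and another exactly on class 1. They give identical complete examples, and the two errors of any MDC sum to 1. ∎

Let $\mathcal R_k$ be the class of MDCs with at most $k$ reversals, where $k/\sqrt n\to\infty$ and $k/n\to0$. On our domain, for fixed $\eta$ and each rate in $[a,b]$, some member of $\mathcal R_k$ has error at most $\eta+o(1)$. Yet any learner that selects from $\mathcal R_k$ using complete examples has expected error at least $\frac12-\eta-o(1)$ at some rate, however large its sample.

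This limits Proposition 8 of Schuurmans and Greiner (1997), which learns from complete examples by assembling the best local classifier for each visible set. The assembled classifier is accurate, but in general it cannot be kept inside the given class. For $\mathcal R_k$, it cannot even be kept inside $\mathcal R_{k'}$ for any $k'=o(n)$.

### 5.1 Partly known rates

The dependence of Proposition 2 on $n$, $w$ and $\eta$ is simultaneously optimal, provided the domain tolerates slightly more blocking than it will meet.

**Proposition 4** *Fix $0<a\le b<b^+<1$. Let $I\subseteq[a,b]$ be an interval of length $w$, and let $0<\eta\le1/16$. Let $k$ be least such that every domain distribution with $\mathrm{err}_{b^+}(d^\star)\le\eta$ has an MDC with at most $k$ reversals and error at most $1/3$ at every rate in $I$. Then*
$$
k+1=\Theta\left(1+\frac{\sqrt n+wn}{\ln(1/\eta)}\right).
$$

*Proof.* The lower bound follows from Proposition 2 for $[a,b^+]$. It is trivial when $\eta<e^{-c_0n}$.

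For the upper bound, put $\kappa=(b^+-b)/(1-b)$. Let $u_c(\rho)$ be the probability that $d^\star$ answers $1-c$ after each visible attribute of $\rho$ is independently hidden with probability $\kappa$. Call $\rho$ *safe for $c$* if $u_c(\rho)\le\sqrt\eta$. Since $u_0+u_1=1$, no description is safe for both classes.

Starting from a rate $p\le b$, the combined rate is at most $b^+$. The optimal error is nondecreasing in the rate, since extra blocking can be simulated. So $\mathbb E\,u_c(\rho)\le\eta$ for a test example $(\rho,c)$. By Markov's inequality, the example is safe for its true class with probability at least $1-\sqrt\eta\ge3/4$.

Suppose $\rho\prec\rho'$ are safe for $c$ and $1-c$ respectively, and let $j=|\rho'|-|\rho|$. All $j$ extra attributes are hidden with probability $\kappa^j$, so
$$
\sqrt\eta\ \ge\ u_{1-c}(\rho')\ \ge\ \kappa^ju_{1-c}(\rho)\ \ge\ \kappa^j/2.
$$
As $2\sqrt\eta\le\eta^{1/4}$, this gives $j\ge L$, where $L=\ln(1/\eta)/(4\ln(1/\kappa))$.

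Let $Y$ consist of the safe descriptions with $|\rho|$ within $2\sqrt n$ of $(1-p)n$ for some $p\in I$. Label each by the class for which it is safe. These labels change at most $(wn+4\sqrt n)/L$ times along a chain. Extend them by Lemma 2. By Chebyshev's inequality, the error at each rate in $I$ is at most $1/4+1/16<1/3$. ∎

### 5.2 Trading reversals for accuracy

Let $G_{n,p}(k)$ be the least excess error achievable at rate $p$ with at most $k$ reversals, in the worst case over domain distributions. Let $\varphi$ be the standard normal density, and put $Q(\xi)=\int_\xi^\infty\varphi$.

**Proposition 5** *Fix $p\in(0,1)$ and put $\sigma=\sqrt{np(1-p)}$.*

*(i) For $e^{-n}\le\epsilon\le1/4$, the least $k$ with $G_{n,p}(k)\le\epsilon$ satisfies $k+1=\Theta(\sqrt{n\ln(1/\epsilon)})$, with constants depending on $p$.*

*(ii) For fixed $\xi>0$, as $n\to\infty$,*
$$
Q(\xi)-4p-o(1)\ \le\ G_{n,p}(\lfloor2\xi\sigma\rfloor)\ \le\ Q(\xi)+o(1).
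$$

Thus, in the limit of small rates, the truncation in Lemma 1 is optimal even in its constant.

*Proof.* The upper bounds follow from Lemma 1, using Hoeffding's inequality for (i) and the central limit theorem for (ii).

For the lower bound in (i), use Proposition 2 with $[a,b]=[p/2,p]$ and $\eta=1/10$. We may assume $n$ is large. If $\epsilon\ge10^{-4}$, take $w=0$. Otherwise put
$$
w=\frac p2\sqrt{(1-p)\ln(1/\epsilon)/n}\ \le\ \frac p2 .
$$
Suppose $d$ has excess error at most $\epsilon$ at rate $p$. Its excess error given the visible set lies in $[0,1]$ and does not depend on the rate. By Cauchy–Schwarz, its excess error at any $p'\in[p-w,p]$ is at most
$$
\sqrt\epsilon\left(1+\frac{(p-p')^2}{p(1-p)}\right)^{n/2}\le\epsilon^{1/2-p/8}\le\frac1{10}.
$$
Its error is then at most $1/5$ throughout this interval, and Proposition 2 gives $\mathrm{rev}(d)+1=\Omega(wn)$.

For the lower bound in (ii), we may assume $p<1/8$. Use the construction with $a=b=p$ and $r=1$. Choose $\theta>p$ with $3\theta/(1-\theta)\le4p$. By (2), the optimal error is at most $4p$.

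Put $k=\lfloor2\xi\sigma\rfloor$ and $\tau=\varphi(\xi)/(T\sigma)$. By (3),
$$
S_k(z)\le(k+1)\tau+\sum_t(\pi(t,z)-\tau)_+ . \tag{6}
$$
Values of $z$ outside $[(1-p)(n-T)-n^{2/3},\,(1-p)n+n^{2/3}]$ have total probability $o(1)$, and so contribute $o(1)$ to $\sum_zS_k(z)$. For large $n$ this interval contains at most $T$ integers. Over them, the first term of (6) sums to at most $2\xi\varphi(\xi)+o(1)$.

For each $t$, the binomial law $T\pi(t,\cdot)$ has standard deviation between $\sqrt{1-\alpha}\,\sigma$ and $\sigma$. The local limit theorem, which applies uniformly in $t$, bounds the second term and gives
$$
\sum_{z\le z_0}S_k(z)\le2\xi\varphi(\xi)+\int\big(\varphi(y)-\sqrt{1-\alpha}\,\varphi(\xi)\big)_+\,dy+o(1).
$$
As $\alpha\to0$, the first two terms on the right tend together to $\int_{-\xi}^{\xi}\varphi=1-2Q(\xi)$.

Given $\zeta>0$, take $B$ large and then $\alpha$ small. Lemma 5 shows that, for large $n$, every MDC with at most $k$ reversals has error at least $Q(\xi)-\zeta$. Subtract the optimal error. ∎

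## 6 Conclusion

**Research directions:** Our bounds concern worst-case domains, and the constants in Proposition 2 have not been optimized. It would be useful to know which structured domains, such as small belief networks, admit shallow rule bases. The exact tradeoff is also settled only in the limit of small blocking rates.

**Open Question 1** *Can the term $4p$ be removed from Proposition 5(ii) for every fixed $p$?*

**Contributions:** We measured the nonmonotonicity that classifying incomplete examples requires. At fixed accuracy, a known independent blocker can force a number of levels of exceptions proportional to the standard deviation of the number of visible attributes. Any fixed uncertainty about a common blocking rate can force $\Theta(n)$ levels, which is the largest order possible. So even under independent blocking, where complete training examples help with sample size, they can force the learned rule base to be quadratically deeper.
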